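# Frailty-Based Illness-Death Model Without Covariates: Recovering the Population from a Biobank of Surviving Volunteers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The UK Biobank contains nobody who died before age 40 and nobody who declined to volunteer. This work asks how much of the missing population can be recovered under a shared-frailty illness-death model, with no covariates and with unspecified hazards and frailty distribution. The dependence induced by the frailty turns out to carry the missing information. If mortality after diagnosis varies with age at diagnosis, the cohort determines the individual-level incidence and excess mortality from birth, up to a common scale, however volunteering depends on the frailty. The only exceptions involve an explicit family of discrete frailties, which can imitate the gamma frailty exactly. For a representative cohort, a life table then determines the whole model. Under further conditions it also removes the volunteer effect. Without the dependence, only trivial bounds hold. We give a root-$n$ estimator of the early cumulative incidence under gamma frailty, with lower bounds, and a nearly root-$n$ estimator of the individual-level incidence curve under an unspecified frailty distribution.

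## 1 Introduction

The UK Biobank (UKB) follows about half a million volunteers who enrolled between ages 40 and 69. Diagnoses made before enrollment are recorded, but only for people who survived to enroll. The participants are also unusually healthy, with mortality at ages 70–74 about half the national rate (Fry et al., 2017).

Gorfine et al. (2019) analyzed these data with an illness-death model in which one frailty multiplies all three transition hazards, on the age scale. To cover the unobserved ages, they assumed that the disease does not occur before 40. They took early mortality from a national life table, treating the cohort as comparable to the population. They noted that the first assumption rules out diseases such as breast cancer, for which they suggested external incidence data. We ask whether the frailty itself can supply what is missing.

Keiding, Holst and Green (1989) recovered past incidence from prevalent cases, but required historical data on the mortality of cases. Gorfine, Zucker and Shoham (2024) estimated cumulative incidence nonparametrically below the minimum recruitment age, but conditionally on surviving to that age; see also Zucker and Gorfine (2026). Xu, Kalbfleisch and Tai (2010) fitted the shared-frailty illness-death model with a gamma frailty, and Putter and van Houwelingen (2015) discussed the difficulty of identifying frailties in multi-state models. Elbers and Ridder (1982) identified an unspecified frailty distribution using covariates and a finite mean. Honoré (1993) needed neither, but used two spells, each observed from the origin of its own clock.

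These results do not cover a single clock whose beginning is never observed. Our starting point is that a case diagnosed at 25 and alive at 40 has undergone fifteen years of selection on frailty, in the sense of Vaupel, Manton and Stallard (1979). The later mortality of such survivors measures how strong that selection was.

This work makes three contributions: (i) a description of all models that give the same cohort data, apart from an explicit exceptional family; (ii) conditions under which a life table recovers the population, with sharp bounds when the dependence is absent; and (iii) estimators and convergence rates.

Section 2 treats identification, Section 3 treats estimation, and Section 4 discusses limitations. All proofs are in the Supplementary Material.

## 2 Methods: identification, unspecified frailty distribution

### 2.1 Models

States 1, 2 and 3 are healthy, diseased and dead. Let $T_1$ be age at diagnosis, with $T_1=\infty$ if there is none, and let $T_2$ be age at death. Given a frailty $\omega>0$ with distribution $F$, the process starts in state 1 at age 0 and is Markov with hazards $\omega\alpha_{jk}(t)$, $jk=12,13,23$.

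The $\alpha_{jk}$ are positive and locally integrable, and equalities between hazards are meant almost everywhere. No moment of $F$ is assumed. Multiplying $\omega$ by a constant and dividing the hazards by it changes nothing; we call this *rescaling*.

Write $A_{jk}(t)=\int_0^t\alpha_{jk}$, $\phi(z)=E e^{-z\omega}$, and
$$
A=A_{12}+A_{13},\qquad D=A-A_{23},\qquad \Psi=-\phi',\qquad K=\log\Psi .
$$
Let $S_1(t)$ be the probability of being healthy at $t$, let $g(s,t)$ be the density of diagnosis at $s$ with survival to $t\ge s$, and let $S(t)=\Pr(T_2>t)$ be the life table. Then
$$
S_1(t)=\phi\{A(t)\},\quad g(s,t)=\alpha_{12}(s)\Psi\{D(s)+A_{23}(t)\},\quad S(t)=S_1(t)+\int_0^t g(s,t)\,ds. \tag{1}
$$
The cumulative incidence is $I(t)=\Pr(T_1\le t)=\int_0^t g(s,s)\,ds$. The death hazard of a case diagnosed at $s$ is
$$
h_{23}(t\mid s)=-\alpha_{23}(t)K'\{D(s)+A_{23}(t)\}. \tag{2}
$$

The function $K$ is analytic on $(0,\infty)$. Moreover, $-K'(z)$ and $K''(z)$ are the mean and variance of the distribution proportional to $\omega e^{-z\omega}F(d\omega)$. Thus $K'<0$, and $K''>0$ unless $F$ is degenerate.

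At each covariate value, the likelihood of Gorfine et al. (2019) is that of model (1). They write the marginal hazard $h_{23}$ as free of $s$. By (2), this is exact only in the Markov case defined next.

### 2.2 What the cohort determines

A person is willing to volunteer with probability $\pi(\omega)>0$, independently of the life history given $\omega$. Volunteers therefore follow model (1) with frailty distribution proportional to $\pi(\omega)F(d\omega)$. In this subsection, $F$ denotes the volunteers' distribution.

Let $c>0$ be the minimum recruitment age and $\tau>c$ the maximal follow-up age. The recruitment and censoring ages $(R,C)$ are independent of everything else, with $R\ge c$ and $\Pr(R<t\le C)>0$ for $c<t\le\tau$. A volunteer enters if $T_2>R$, and any earlier diagnosis age is recorded.

Those under observation at age $t$ are a random sample of the volunteers alive at $t$. Their death hazard and their histories determine
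$$
S_1(t)/S(c)\quad\text{and}\quad g(s,t)/S(c),\qquad c\le t\le\tau,\ s\le t .
$$
We call these functions the *cohort law*. The data depend on the model only through them.

The cohort law is *Markov* if (2) does not depend on $s\le t$ for $c<t<\tau$. This happens exactly when $F$ is degenerate or $\alpha_{23}=\alpha_{12}+\alpha_{13}$ on $[0,\tau]$.

Let $\mathcal G$ be the gamma distributions. Let $\mathcal N$ be the probability distributions of the form
$$
\Pr\{\omega=\lambda(k+j)\}\propto\binom{k+j-1}{j}\frac{q^j}{k+j},\quad j=0,1,\dots,
$$
with $\lambda,k>0$ and $0<q\le1$. Equivalently, $\Psi(z)\propto(e^{\lambda z}-q)^{-k}$, so the size-biased frailty is a shifted and scaled negative binomial variable. No continuous distribution belongs to $\mathcal N$. Throughout, tildes denote a second model.

**Lemma 1.** *Let $F$ and $\tilde F$ be nondegenerate. Suppose that, for $x$ and $y$ in open intervals and some functions $u,v,w$,*
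$$
K(x+y)=\tilde K\{u(x)+v(y)\}+w(y), \tag{3}
$$
*with positive arguments of $K$ and $\tilde K$. Then either $u,v$ are affine with a common positive slope and $w$ is constant, or $F,\tilde F\in\mathcal G\cup\mathcal N$ and at least one is in $\mathcal N$.*

**Theorem 1.** *Let a model have a non-Markov cohort law. Suppose that $F,\tilde F\notin\mathcal N$, or that $F\notin\mathcal G\cup\mathcal N$. The second model has the same cohort law if and only if, after rescaling, there is a constant $\Delta$ such that*
$$
\begin{gathered}
\tilde\alpha_{12}=\alpha_{12}\ \text{ and }\ \tilde\alpha_{23}-\tilde\alpha_{13}=\alpha_{23}-\alpha_{13}\ \text{ on }[0,\tau],\\
\tilde A_{23}=A_{23}+\Delta\ \text{ on }[c,\tau],\qquad \tilde F(d\omega)\propto e^{\Delta\omega}F(d\omega).
\end{gathered} \tag{4}
$$
*The exclusion of $\mathcal N$ cannot be dropped. For every $F\in\mathcal G$ there are non-Markov models with frailty distributions $F$ and $\tilde F\in\mathcal N$ under which $(T_1,T_2)$ has the same distribution.*

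Thus the individual-level incidence and excess mortality are determined at ages at which nobody is followed, whatever $\pi$ may be. The only free function is $\alpha_{13}$ below $c$. The proofs are in Sections S1 and S2.

### 2.3 Adding a life table

Now $F$, $S$ and $I$ again refer to the population.

**Theorem 2.** *Consider the models in which the volunteers' frailty distribution is outside $\mathcal N$.*

*(a) Suppose $\pi$ is known to be constant and the cohort law is non-Markov. Then the cohort law and $S$ on $[0,c]$ determine $F$ and all three hazards on $[0,\tau]$, up to rescaling.*

*(b) Suppose $\pi$ is known to be constant and the cohort law is Markov. Then the values of $I(c)$ compatible with the same information form exactly the interval*
$$
\big(I_0,\ I_0+1-S(c)\big),\qquad I_0=\Pr(T_1\le c<T_2).
$$

*(c) Let $\pi$ be unknown and arbitrary, and let a non-Markov cohort law and the life table be given over all ages $(\tau=\infty)$. Suppose that $A(\infty)=\infty$ and that $\alpha_{12}/(\alpha_{23}-\alpha_{13})$ is nondecreasing with values in $(0,1)$. Then $F$ and all three hazards are determined up to rescaling, and $\pi$ is determined $F$-almost everywhere up to a constant factor.*

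Parts (a) and (b) form a dichotomy. With the dependence, we learn what fraction of those who died before $c$ had the disease. Without it, every fraction between 0 and 1 is possible.

The condition on the hazards in (c) says that incidence is below excess mortality and grows at least as fast in relative terms. By Theorem 1, it can be checked from the cohort law. The proof is in Section S3.

## 3 Methods: estimation

### 3.1 Data and assumptions

We observe $n$ independent volunteers who are alive at $c$ and are followed until death or age $\tau$. With staggered entry and administrative censoring, suitable $c$ and $\tau$ make such subjects a fixed positive fraction of the cohort. Fix $t_1\in[c,\tau)$ and assume:

- **(A1)** The hazards are bounded away from zero and infinity on $[0,\tau]$.
- **(A2)** The frailty is nondegenerate, and $D$ is not constant on $[0,t_1]$.

For $s\le t_1\le t\le\tau$, define among the volunteers
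$$
Q(s)=\Pr(T_1\le s\mid T_2>c),\qquad p(s,t)=\Pr(T_2>t\mid T_1=s,T_2>c).
$$
Let $Q_n$ be the empirical version of $Q$. Split $[0,t_1]$ into $\lceil n^{1/3}\rceil$ equal bins. Let $\hat p(s,t)$ be the proportion surviving to $t$ among those diagnosed in the bin containing $s$.

A quantity that is undefined in a given sample may be set arbitrarily; the proofs show that this has probability tending to zero.

### 3.2 Estimation procedure under gamma frailty

Let $\pi$ be constant, let $S$ be known on $[0,c]$, and let $F$ be gamma with mean 1 and unknown variance $\theta$. Then $\Psi(z)=(1+\theta z)^{-1/\kappa}$, where $\kappa=\theta/(1+\theta)$. Take $c<t_1<t_2<t_3=\tau$, and put $p_j=p(\cdot,t_j)$,
$$
\beta(s)=1+\theta\{D(s)+A_{23}(s\vee c)\},\qquad \zeta(t)=\theta\{A_{23}(c)-A_{23}(t)\}.
$$
With $x_j=\theta\{A_{23}(t_j)-A_{23}(t_1)\}$, equation (1) gives
$$
p_j^{-\kappa}-p_1^{-\kappa}=x_j/\beta\quad(j=2,3),\qquad \beta=S_1^{-\theta}\ \text{ on }[c,t_1]. \tag{5}
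$$
For $t\le c$ it also gives $\Gamma\{t,\zeta(t)\}=S(t)$, where
$$
\Gamma(t,z)=\{\beta(t)-z\}^{-1/\theta}+S(c)\int_0^t\{1-z/\beta(s)\}^{-1/\kappa}\,dQ(s).
$$
These identities lead to the following procedure.

**Step 1.** Put $\hat a=\log(\hat p_1/\hat p_2)$ and $\hat b=\log(\hat p_1/\hat p_3)$, and let $\bar a$ be the $Q_n$-average of $\hat a$. Take $\hat\kappa\in(0,1)$ to be a zero of
$$
\hat U(\nu)=\int_0^{t_1}(\hat a-\bar a)\log\frac{e^{\nu\hat b}-1}{e^{\nu\hat a}-1}\,dQ_n ,
$$
and set $\hat\theta=\hat\kappa/(1-\hat\kappa)$.

**Step 2.** For $s\ge c$, let $\hat S_1(s)$ be $S(c)$ times the sample proportion healthy at $s$. Set
$$
\hat d=\hat p_3^{-\hat\kappa}-\hat p_1^{-\hat\kappa},\qquad
\hat x_3=\frac{\int_c^{t_1}\hat d\,dQ_n}{\int_c^{t_1}\hat S_1^{\hat\theta}\,dQ_n},\qquad \hat\beta=\hat x_3/\hat d .
$$

**Step 3.** Form $\hat\Gamma$ by substituting $\hat\beta,\hat\theta,\hat\kappa,Q_n$ in $\Gamma$. For each $t\le c$, solve the monotone equation $\hat\Gamma\{t,\hat\zeta(t)\}=S(t)$.

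**Step 4.** Set $\hat I(t)=S(c)\int_0^t\{1-\hat\zeta(s)/\hat\beta(s)\}^{-1/\hat\kappa}\,dQ_n(s)$.

Step 4 weights each prevalent case by its estimated inverse probability of surviving to $c$, although no death before $c$ is observed.

**Theorem 3.** *Under (A1)–(A2), $\sqrt n(\hat\theta-\theta,\hat I-I)$ converges weakly in $\mathbb R\times\ell^\infty[0,c]$ to a mean-zero Gaussian limit. Also, $\hat\zeta(t)-\zeta(t)=O_p(n^{-1/3})$ for each $t\le c$.*

The next theorem shows that these rates cannot be improved, and that weak heterogeneity leaves an effective sample size of order at most $n\theta^2$. Fix hazards satisfying (A1)–(A2), with gamma frailty of variance $\theta$. Let $\mathcal M_\theta$ contain the models with the same frailty distribution, the same life table on $[0,c]$, and hazards between half and twice the given ones.

**Theorem 4.** *(a) There are $\theta_0,b_0>0$ with the following property. For all $\theta\le\theta_0$ and all $n$, every estimator of $I(c)$ errs by at least $b_0\min\{1,(n\theta^2)^{-1/2}\}$, with probability at least $1/4$, under some member of $\mathcal M_\theta$.*

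*(b) For fixed $\theta>0$ and $t\in(0,c)$, the same holds for $\zeta(t)$, with error a positive constant times $n^{-1/3}$.*

The proofs are in Sections S4 and S5.

### 3.3 Estimation procedure under an unspecified frailty distribution

Now let $\pi$ be arbitrary, and use no life table. The target is the individual-level curve $A_{12}(t)/A_{12}(t_1)$, $t\le t_1$. After discarding those who die before $t_1$, we may take $c=t_1$.

Introduce the observable coordinates
$$
\xi(s)=p(s,\tau),\qquad \eta(t)=\int_0^{t_1} p(s,t)\,dQ(s).
$$
Section S6 shows that $p(s,t)=P\{\xi(s),\eta(t)\}$ for an analytic function $P$. With subscripts denoting partial derivatives, define
$$
L=\log P,\qquad J=\frac{\partial_\eta\log|L_{\xi\eta}/L_\eta|}{L_\eta},\qquad
W'(\xi)=\frac{\int J_\eta(J_\eta L_\xi-J_\xi L_\eta)\,d\eta}{\int J_\eta^2\,d\eta}. \tag{6}
$$
The procedure rests on the inversion formula
$$
\alpha_{12}(s)\,ds\propto e^{W\{\xi(s)\}}\,dQ(s). \tag{7}
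$$

**Step 1.** Put $\hat\xi=\hat p(\cdot,\tau)$ and $\hat\eta(t)=n^{-1}\sum_i\mathbf 1(T_{1i}\le t_1,T_{2i}>t)$.

**Step 2.** Among polynomials of degree at most $m=\lceil\log^2n\rceil$ in each variable, let $\hat P$ minimize
$$
\sum_{i:T_{1i}\le t_1}\int_{t_1}^\tau\big[\mathbf 1(T_{2i}>t)-\hat P\{\hat\xi(T_{1i}),\hat\eta(t)\}\big]^2dt .
$$

**Step 3.** Compute $\hat W'$ from (6), integrating over $[\hat\eta(\tau),\hat\eta(t_1)]$. For any primitive $\hat W$, set $\hat A_{12}(t)=\int_0^te^{\hat W(\hat\xi)}dQ_n$.

**Theorem 5.** *Assume (A1)–(A2), and let the volunteers' frailty distribution be any distribution outside $\mathcal G\cup\mathcal N$. Then, for an absolute constant $r$,*
$$
\sup_{t\le t_1}\left|\frac{\hat A_{12}(t)}{\hat A_{12}(t_1)}-\frac{A_{12}(t)}{A_{12}(t_1)}\right|=O_p\{n^{-1/2}(\log n)^r\}.
$$

The proof is in Section S6.

## 4 Discussion

Within the shared-frailty illness-death model, a non-Markov cohort needs neither covariates nor an assumption that the disease is absent before recruitment. The survivors' later mortality supplies the information.

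The conclusions rely on one frailty being shared by all transitions, on hazards being common to all birth cohorts, and on the Markov property given the frailty. A direct effect of disease duration would be misread as selection. Indeed, if the conditional hazards may depend freely on the history, a frailty need not restrict the observed law at all (Deng et al., 2026). Model (1) does have testable implications, such as the proportionality in (5).

Several questions remain. Theorem 2 uses analytic continuation, and we claim no rate for the population incidence when $F$ is unspecified. Part (c) requires follow-up over all ages. The estimators were designed to establish rates, and their efficiency and finite-sample behavior have not been studied.

# Supplementary Material

## S1 Proof of Lemma 1

Put $G=-1/K'$, so that $G>0$ and $G'=K''/(K')^2>0$. We first show that
$$
(\log G')''=0\text{ on an interval}\quad\Longrightarrow\quad F\in\mathcal G\cup\mathcal N. \tag{8}
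$$
By analyticity, the hypothesis gives $G'(z)\propto e^{-\lambda z}$ on $(0,\infty)$. Since $\Psi(\infty)=0$, we have $\int^\infty 1/G=\infty$, which excludes $\lambda<0$.

If $\lambda=0$, then $G=(z+z_0)/k$ with $k>0$ and $z_0\ge0$, so $\Psi\propto(z+z_0)^{-k}$. The identity $\int_0^\infty\Psi=1$ forces $k>1$ and $z_0>0$, and $F$ is gamma. If $\lambda>0$, positivity gives $G=(1-qe^{-\lambda z})/(k\lambda)$ with $k>0$ and $0<q\le1$. Then $\Psi\propto(e^{\lambda z}-q)^{-k}$. This proves (8).

Solving (3) for $u(x)$ at a fixed $y$ shows that $u$ is analytic with $u'>0$. Differentiating (3) gives
$$
K'(x+y)=\tilde K'\{u(x)+v(y)\}u'(x).
$$
Since $K'',\tilde K''>0$, solving this for $v(y)$ shows that $v$ is analytic with $v'>0$. Hence $w$ is analytic too.

The operator $(1/u')\partial_x-(1/v')\partial_y$ annihilates functions of $u+v$. Applying it to (3), and then differentiating in $x$, gives
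$$
\frac1{u'(x)}-\frac1{v'(y)}=\frac{w'(y)}{v'(y)}G(x+y),\qquad
\Big(\frac1{u'}\Big)'(x)=\frac{w'(y)}{v'(y)}G'(x+y). \tag{9}
$$
If $(1/u')'$ or $w'$ vanishes at one point, both vanish identically. Then $u'=v'$ is constant, which is the first alternative.

Otherwise $\log G'(x+y)$ is a function of $x$ plus a function of $y$, and (8) applies. Interchanging the models replaces $u,v$ by their inverses and gives $\tilde F\in\mathcal G\cup\mathcal N$.

Suppose, in this second case, that both distributions are gamma. Then $G'$ is constant, and (9) makes $(1/u')'$ a nonzero constant $a$. Thus $u'\propto e^{-au}$. The same argument for the inverse function makes $u'$ an affine function of $u$, a contradiction. ∎

## S2 Proof of Theorem 1

*Sufficiency.* Under (4), $\tilde D=D$ and $\tilde\phi(z+\Delta)=\sigma\phi(z)$, where $\sigma^{-1}=\int e^{\Delta\omega}dF$. For $t\ge c$, all three functions in (1) are multiplied by $\sigma$, so the cohort laws agree.

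*Necessity.* Suppose the cohort laws agree. Both frailties are then nondegenerate. With $\sigma=\tilde S(c)/S(c)$, we have $\tilde g=\sigma g$ and $\tilde S_1=\sigma S_1$ for $t\ge c$. Hence
$$
V(s)=K\{D(s)+A_{23}(t)\}-\tilde K\{\tilde D(s)+\tilde A_{23}(t)\} \tag{10}
$$
does not depend on $t\in[s\vee c,\tau]$. This holds first for almost every $s$, and then for every $s$ by continuity.

Choose $t_0\in[c,\tau)$ such that $D([0,t_0])$ contains an open interval. For each $y$ in that interval, choose $s_y\le t_0$ with $D(s_y)=y$. Then (10) is (3) for $x\in(A_{23}(t_0),A_{23}(\tau))$, with
$$
u=\tilde A_{23}\circ A_{23}^{-1},\qquad v(y)=\tilde D(s_y),\qquad w(y)=V(s_y).
$$
By Lemma 1, after rescaling, $u(x)=x+u_0$, $v(y)=y+v_0$, and $w$ is constant.

Put $\Delta=u_0+v_0$. Then $\tilde K(z+\Delta)=K(z)-w$ on an interval. Uniqueness of Laplace transforms gives $\tilde F(d\omega)=e^{-w+\Delta\omega}F(d\omega)$. So the identity holds for all $z>\min(0,-\Delta)$, where $K$ is finite, strictly decreasing and strictly convex. Equation (10) becomes
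$$
V(s)-w=K\{D(s)+A_{23}(t)\}-K\{\tilde D(s)+\tilde A_{23}(t)-\Delta\}. \tag{11}
$$

Fix $s<\tau$. For $t\in(s\vee t_0,\tau)$ we have $\tilde A_{23}(t)=A_{23}(t)+u_0$. Two distinct translates of a strictly convex function cannot differ by a constant on an interval. Therefore $\tilde D(s)-v_0=D(s)$ and $V(s)=w$. Taking $s=0$ gives $v_0=0$, so $\tilde D=D$.

Now (11) with $s=0$ gives $\tilde A_{23}=A_{23}+\Delta$ on all of $[c,\tau]$. Thus $\tilde S_1(c)=\tilde\phi\{A(c)+\Delta\}=e^{-w}S_1(c)$, so $\sigma=e^{-w}$. The equation $\tilde g=\sigma g$ then gives $\tilde\alpha_{12}=\alpha_{12}$. Together with $\tilde D=D$, this proves (4).

*The exception.* By rescaling, let $F$ be gamma with mean 1 and variance $\theta$. Put $k=1+1/\theta$, and take $\tilde F\in\mathcal N$ with $\tilde\Psi(z)\propto(2e^z-1)^{-k}$. Define
$$
B(t)=\tilde\phi(t)^{-\theta},\qquad y(t)=B(t)/(2e^t-1).
$$
Substituting $2e^z-1=(2e^t-1)r$ in $\tilde\phi(t)=\int_t^\infty\tilde\Psi$ gives
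$$
y(t)^{1-k}\propto\int_1^\infty\frac{dr}{r^k\{1+(2e^t-1)r\}} .
$$
Hence $y'>0$. Also $B'>0$ and $y(0)=B(0)=1$. Define two models by
$$
\theta A=B-1,\quad \theta A_{23}=B+y-2;\qquad \tilde A(t)=t,\quad \tilde A_{23}(t)=t+\log y(t),
$$
with the two hazards out of state 1 equal within each model.

Both models have $S_1=\tilde\phi$ and diagnosis density $-S_1'/2$. Moreover,
$$
1+\theta\{D(s)+A_{23}(t)\}=B(t)+y(t)-y(s)=y(s)\big\{2e^{\tilde D(s)+\tilde A_{23}(t)}-1\big\}.
$$
So in both, a case diagnosed at $s$ survives to $t$ with probability $[B(s)/\{B(t)+y(t)-y(s)\}]^k$. The distributions of $(T_1,T_2)$ coincide. They are non-Markov because $\theta D=1-y$ is strictly decreasing. ∎

## S3 Proof of Theorem 2

*Part (a).* Two compatible models satisfy (4). Since $\tilde S(c)=S(c)$, we have $\int e^{\Delta\omega}dF=1$. Hence $\Delta=0$ and $\tilde F=F$. By (1),
$$
S(t)=\int e^{-\omega A_{23}(t)}\Big\{e^{-\omega D(t)}+\omega\int_0^t\alpha_{12}(s)e^{-\omega D(s)}ds\Big\}F(d\omega). \tag{12}
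$$
The models share $F$, $D$ and $\alpha_{12}$, and the right side is strictly decreasing in the number $A_{23}(t)$. So they share $A_{23}$ on $[0,c]$, and therefore $A_{13}$ as well.

*Part (b).* The difference $I(c)-I_0$ is the probability of dying with the disease by age $c$. It lies in $(0,1-S(c))$ because the hazards are positive.

For the converse, let $H(t)=\int_0^tg(s,c)ds$ and $d=\epsilon\min(-S',NH)$, where $0<\epsilon<1$ and $N>0$. As $\epsilon$ and $N$ vary, $\int_0^cd$ takes every value in $(0,1-S(c))$. On $[0,c]$, put
$$
\rho(t)=1+\int_t^c d/H,\qquad P_2=H\rho,\qquad P_1=S-P_2 .
$$
Since $H$ increases, $P_2(t)\le H(c)+S(t)-S(c)$. Thus $P_1\ge S_1(c)>0$.

Take $\omega\equiv1$ and the positive integrable hazards
$$
\tilde\alpha_{12}=g(\cdot,c)\rho/P_1,\qquad \tilde\alpha_{13}=(-S'-d)/P_1,\qquad \tilde\alpha_{23}=d/P_2=-\rho'/\rho .
$$
The pair $(P_1,P_2)$ solves the forward equations with initial value $(1,0)$, so $\tilde S=S$ on $[0,c]$. A case diagnosed at $s$ survives to $c$ with probability $1/\rho(s)$, so $\tilde g(s,c)=g(s,c)$. After $c$, use the observed Markov hazards. This model has the given cohort law, and $\tilde I(c)=I_0+\int_0^cd$.

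*Part (c).* Apply Theorem 1 to the volunteers, for every sufficiently large finite $\tau$. After rescaling, $\tilde\alpha_{12}=\alpha_{12}$ and $\tilde D=D$ everywhere, and $\tilde A_{23}=A_{23}+\Delta$ on $[c,\infty)$. Using the population transforms, define
$$
f(z)=\tilde\phi(z+\Delta)-\phi(z),\qquad z\ge A(c).
$$

By assumption, $D'<0$ and $w=-\alpha_{12}/D'$ is positive and nondecreasing. Take $w$ right-continuous, and give $dw$ an atom of size $w(0)$ at 0. Subtracting the two expressions for $S(t)$ in (1) and integrating by parts, we obtain for $t\ge c$
$$
\begin{aligned}
0&=f\{A(t)\}+\int_0^tw(s)f'\{D(s)+A_{23}(t)\}D'(s)\,ds\\
&=\{1+w(t)\}f\{A(t)\}-\int_{[0,t]}f\{D(s)+A_{23}(t)\}\,dw(s).
\end{aligned}
$$
All arguments are at least $A(c)$, because $D$ decreases.

The function $|f|$ is continuous and tends to zero. Since $A(\infty)=\infty$, it attains its maximum $M$ at some $A(t)$ with $t\ge c$. At that age, $\{1+w(t)\}M\le w(t)M$, so $M=0$.

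It follows that $\tilde F(d\omega)=e^{\Delta\omega}F(d\omega)$, which forces $\Delta=0$ and $\tilde F=F$. Equation (12) determines the remaining hazards. By (4) the volunteers' distributions also agree, so $\tilde\pi\propto\pi$. ∎

## S4 Proof of Theorem 3

The argument uses the standard principle that integrating an undersmoothed regression estimator restores the root-$n$ rate (see Newey, 1994). We prove the version needed. Everything before Step 1 holds for any $F$.

*Binned averages.* Write $p=(p_1,p_2,p_3)^T$, let $Y_i$ be the corresponding vector of survival indicators, and put
$$
M_n(t)=n^{-1}\sum_i\mathbf 1(T_{1i}\le t)\{Y_i-p(T_{1i})\}.
$$
Let $Z_n$ collect $Q_n-Q$, $M_n$, and the centered empirical proportion healthy. Each is an empirical process indexed by half-lines, with a bounded multiplier. Hence $\sqrt nZ_n$ converges weakly to a continuous mean-zero Gaussian process.

By (A1), $p$ is Lipschitz and $Q$ has a density bounded away from zero and infinity. With probability tending to one, every bin contains of order $n^{2/3}$ cases. Given the diagnosis ages, the bias of $\hat p$ is $O(n^{-1/3})$. Hoeffding's inequality therefore gives $\hat p(s)-p(s)=O_p(n^{-1/3})$ for each $s$, and the first part of
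$$
\|\hat p-p\|_\infty=O_p(n^{-1/3}\sqrt{\log n}),\qquad
\sup_t\Big|\int_0^t(\hat p-p)\,dQ_n-M_n(t)\Big|=o_p(n^{-1/2}). \tag{13}
$$
For the second part, the two terms agree exactly at bin endpoints. Within a bin, the integral changes by $O_p(n^{-2/3}\sqrt{\log n})$. By asymptotic equicontinuity, $M_n$ changes by $o_p(n^{-1/2})$.

*Two rules.* Call an estimator $\hat f$ of a Lipschitz function, possibly a constant, *expandable* if, uniformly,
$$
\hat f-f=v^T(\hat p-p)+\Lambda Z_n+o_p(n^{-1/2}).
$$
Here $v$ is nonrandom and Lipschitz, and $\Lambda$ is a nonrandom linear map that is bounded in the supremum norm and preserves continuity. By (13), such an estimator satisfies $\|\hat f-f\|_\infty^2=o_p(n^{-1/2})$.

*Rule A.* A smooth function of expandable estimators is expandable. It has $v=0$ if they all do. This follows from Taylor's formula.

*Rule B.* Let $\hat f$ be a vector of expandable estimators and let $z$ be nonrandom and Lipschitz. If $h$ is smooth near $\{(f(s),z(t)):t_0\le s\le t\}$, then
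$$
t\mapsto\int_{t_0}^th\{\hat f(s),z(t)\}\,dQ_n(s)
$$
is expandable with $v=0$.

To prove Rule B, expand $h$ in its first argument. Up to $o_p(n^{-1/2})$, the estimation error is
$$
\int_{t_0}^t h\,d(Q_n-Q)+\int_{t_0}^t\nabla h\,v^T(\hat p-p)\,dQ_n+\int_{t_0}^t\nabla h\,\Lambda Z_n\,dQ_n .
$$
The nonrandom kernels are Lipschitz in $s$, uniformly in $t$. By integration by parts and (13), the first two terms are bounded linear images of $Q_n-Q$ and $M_n$, up to $o_p(n^{-1/2})$.

For the third term, fix $\epsilon>0$. With probability at least $1-\epsilon$ for large $n$, the process $\sqrt n\Lambda Z_n$ is within $\epsilon$ of a function whose Lipschitz norm has a fixed bound. This holds because its weak limit is continuous. Integrals of such a function against $\nabla h\,d(Q_n-Q)$ are uniformly $O_p(n^{-1/2})$. So $Q_n$ may be replaced by $Q$ at a cost of $o_p(n^{-1/2})$. The three resulting linear maps preserve continuity, and Rule B follows.

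*Step 1.* Let $a,b,U$ be the population versions of $\hat a,\hat b,\hat U$. Put $z=e^{\kappa a}-1$ and $\rho=x_3/x_2>1$. By (5),
$$
e^{\kappa b}-1=\rho z,\qquad z(s)=x_2/[1+\theta\{D(s)+A_{23}(t_1)\}].
$$
In particular, $a$ is not constant, by (A2).

With $r=\nu/\kappa$, the logarithm in $U(\nu)$ equals $H_r(\rho z)-H_r(z)$, where $H_r(z)=\log\int_0^z(1+u)^{r-1}du$. This expression is smooth at $r=0$ as well. We have
$$
zH_r'(z)=\Big[\int_0^1\Big(\frac{1+uz}{1+z}\Big)^{r-1}du\Big]^{-1}.
$$
For $u<1$, the fraction is strictly decreasing in $z$. So $zH_r'(z)$ is strictly increasing if $r>1$ and strictly decreasing if $r<1$. Its $r$-derivative at $r=1$ is strictly increasing in $z$.

The same three statements follow for $H_r(\rho z)-H_r(z)$, which is constant when $r=1$. Now $U$ is a positive multiple of the covariance of this function with $a$. Therefore $U(\nu)$ has the sign of $\nu-\kappa$ on $[0,1]$, and $U'(\kappa)>0$.

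By (13), $\hat U$ and $\hat U'$ converge uniformly in probability on $[0,1]$. Hence a zero exists with probability tending to one, every zero is consistent, and
$$
\hat\kappa-\kappa=-\hat U(\kappa)/\{U'(\kappa)+o_p(1)\}.
$$
By Rules A and B, $\hat U(\kappa)$ is expandable with $v=0$. So are $\hat\kappa$ and $\hat\theta$.

*Step 2.* By (5) and the two rules, $\hat\beta$ is expandable.

*Step 3.* For $s\le t\le c$ we have $\beta(s)-\zeta(t)\ge1$. On the strip $|z-\zeta(t)|\le1/2$, the derivative $\partial_z\Gamma$ is therefore Lipschitz and bounded away from zero. On the same strip, $\hat\Gamma-\Gamma$ and its $z$-derivative are uniformly $o_p(n^{-1/4})$.

Thus $\hat\zeta$ exists with probability tending to one, and $\|\hat\zeta-\zeta\|_\infty=o_p(n^{-1/4})$. The mean value theorem gives, uniformly,
$$
\hat\zeta(t)-\zeta(t)=-\frac{\hat\Gamma\{t,\zeta(t)\}-S(t)}{\partial_z\Gamma\{t,\zeta(t)\}}+o_p(n^{-1/2}).
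$$
By the two rules, $\hat\zeta$ is expandable. This gives its pointwise rate.

*Step 4.* By Rule B, $\hat I$ is expandable with $v=0$. So $\sqrt n(\hat\theta-\theta,\hat I-I)$ is a bounded linear image of $\sqrt nZ_n$, plus $o_p(1)$. ∎

## S5 Proof of Theorem 4

Constants below are uniform for $\theta$ in any bounded range. The gamma functions $\phi$ and $\Psi$ extend smoothly to slightly negative arguments, also uniformly.

Let $\epsilon(s)\ge0$ vanish at 0 and on $[c,\tau]$, with a small Lipschitz constant $\epsilon_0$. Keep the hazards unchanged after $c$. On $[0,c]$, set
$$
\tilde D=D+\epsilon,\qquad \tilde\alpha_{12}(s)=g(s,c)/\Psi\{\tilde D(s)+A_{23}(c)\},
$$
and let $\tilde A_{23}(t)$ be the solution $x$ of
$$
\phi\{\tilde D(t)+x\}+\int_0^tg(s,c)\frac{\Psi\{\tilde D(s)+x\}}{\Psi\{\tilde D(s)+A_{23}(c)\}}\,ds=S(t). \tag{14}
$$
Near $x=A_{23}(t)$, the slope of the left side lies between two negative constants. So the solution exists, is within $O(\epsilon_0)$ of $A_{23}(t)$, and is Lipschitz in $t$. It equals 0 at $t=0$ and $A_{23}(c)$ at $t=c$.

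With $\tilde A=\tilde D+\tilde A_{23}$, differentiating (14) gives
$$
\tilde\alpha_{23}(t)=\frac{-S'(t)+\{\tilde\alpha_{12}(t)-\tilde D'(t)\}\Psi\{\tilde A(t)\}}{\Psi\{\tilde A(t)\}-\int_0^t\tilde\alpha_{12}(s)\Psi'\{\tilde D(s)+\tilde A_{23}(t)\}ds}=\alpha_{23}(t)+O(\epsilon_0).
$$
Put $\tilde\alpha_{13}=\tilde D'+\tilde\alpha_{23}-\tilde\alpha_{12}$. Every hazard changes by $O(\epsilon_0)$, so the new model is in $\mathcal M_\theta$ when $\epsilon_0$ is small.

*Separation.* Since $K$ is convex, the ratio in (14) is decreasing in $\tilde D(s)$ when $x\le A_{23}(c)$. So at $x=A_{23}(t)$, the left side falls short of $S(t)$ by at least a constant times $\epsilon(t)$. Hence
$$
A_{23}(t)-\tilde A_{23}(t)\gtrsim\epsilon(t). \tag{15}
$$
Next,
$$
I(c)=\int_0^cg(s,c)\exp\big[K\{D(s)+A_{23}(s)\}-K\{D(s)+A_{23}(c)\}\big]ds .
$$
Here $K'(z)=-(1+\theta)/(1+\theta z)$ and $K''=O(\theta)$. Replacing $D$ by $\tilde D$ changes the exponent by $O\{\theta\epsilon(s)\}$. By (15), replacing $A_{23}$ by $\tilde A_{23}$ raises it by at least a constant times $\epsilon(s)$. For small $\theta$, therefore, $\tilde I(c)-I(c)\gtrsim\int\epsilon$.

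*Distance.* The two cohort laws differ only in the hazards (2) of cases diagnosed before $c$. These hazards are bounded, and their ratio is $1+O\{\theta\epsilon(s)\}$. The Kullback–Leibler divergence between the samples is thus $O(n\theta^2\int\epsilon^2)$.

For (a), take $\epsilon$ to be a tent on $[0,c]$ whose height is a small multiple of $\min\{1,(n\theta^2)^{-1/2}\}$. For (b), take a tent centered at $t$ whose width and height are suitably small multiples of $n^{-1/3}$, and use (15). In both cases the divergence is at most $1/2$. By Pinsker's inequality, any test between the two models errs with probability at least $1/4$ under one of them. Both claims follow. ∎

## S6 Proof of Theorem 5

Here $\Psi$ and $K$ refer to the volunteers.

*The inversion formula.* Write $y=D(s)$, $x=A_{23}(t)$ and $x_0=A_{23}(t_1)$. Then $p(s,t)=\Psi(y+x)/\Psi(y+x_0)$, with arguments bounded away from zero.

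Since $K''>0$, $\xi$ is an analytic function of $y$ with positive derivative. Since $K'<0$, $\eta$ is an analytic function of $x$ with negative derivative. Let $y(\xi)$ and $x(\eta)$ be the inverse functions. Then $P$ is analytic near the closed rectangle $\mathcal R=\xi([0,t_1])\times\eta([t_1,\tau])$, which has nonempty interior by (A2).

From $L=K(x+y)-K(x_0+y)$ we obtain $L_\eta=K'(x+y)x'$ and $L_{\xi\eta}=K''(x+y)x'y'$. Neither vanishes. With $G=-1/K'$, direct calculation gives
$$
J=\chi(x+y),\qquad \chi=G'-GG''/G',\qquad \chi'=-G(\log G')'' .
$$
By (8), the analytic function $\chi'$ has only isolated zeros. So $\int J_\eta^2\,d\eta$ is positive for every $\xi$, and is bounded away from zero by compactness.

Since $J_\xi=\chi'y'$ and $J_\eta=\chi'x'$,
$$
J_\eta L_\xi-J_\xi L_\eta=-J_\eta\,\partial_\xi K\{x_0+y(\xi)\}.
$$
Thus $W=-K\{x_0+y(\xi)\}$ plus a constant, whichever interval of $\eta$ is used in (6). As $dQ\propto\alpha_{12}(s)\Psi\{D(s)+x_0\}ds$, formula (7) follows.

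*Polynomial bounds.* Let $\ell_n$ denote a fixed power of $\log n$, which may change between occurrences. For polynomials $f$ of degree $m$ on $[-1,1]$, the Markov and Nikolskii inequalities state that
$$
\|f'\|_\infty\le m^2\|f\|_\infty,\qquad \|f\|_\infty\le(m+1)\|f\|_2 .
$$
We also use the geometric convergence of Chebyshev expansions of analytic functions, and of their derivatives (DeVore and Lorentz, 1993).

Let $\mu$ be the image of $dQ(s)\,dt$ under $(\xi,\eta)$. Both coordinates are Lipschitz and $Q$ has a density bounded below, so $\mu$ dominates a multiple of Lebesgue measure on $\mathcal R$.

Take a $\mu$-orthonormal basis $e_l$, $l\le(m+1)^2$, of the polynomials in Step 2. By the two inequalities, applied in each variable, the $e_l$ and their derivatives of order at most four are $O(\ell_n)$ on $\mathcal R$. By Taylor's formula and Markov's inequality, the same holds on the rectangle $\mathcal R_n$ obtained by enlarging $\mathcal R$ by $m^{-2}$.

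By (13), and because $\|\hat\eta-\eta\|_\infty=O_p(n^{-1/2})$, all estimated coordinates lie in $\mathcal R_n$ with probability tending to one. The empirical Gram matrix of the $e_l$ at these coordinates is the identity plus $O_p(\ell_nn^{-1/3})$. Also, some polynomial $P_m$ in this space approximates $P$ within $o(n^{-1})$ in $C^4(\mathcal R_n)$.

*The normal equations.* It follows that the coefficients of $\hat P-P_m$ are $O_p(\ell_nn^{-1/2})$, provided the same bound holds for
$$
n^{-1}\sum_{i:T_{1i}\le t_1}\int_{t_1}^\tau e_l\{\hat\xi_i,\hat\eta(t)\}\big[\mathbf 1(T_{2i}>t)-P\{\hat\xi_i,\hat\eta(t)\}\big]dt, \tag{16}
$$
where $\hat\xi_i=\hat\xi(T_{1i})$. There are only $O(\ell_n)$ indices $l$, so we may sum the bounds below over them.

Put $\xi_i=\xi(T_{1i})$ and $\varepsilon_i(t)=\mathbf 1(T_{2i}>t)-p(T_{1i},t)$. Expand the integrand of (16) about $(\xi_i,\eta(t))$. The zeroth-order term is a centered average of independent variables, and is $O_p(\ell_nn^{-1/2})$. So is the term linear in $\hat\eta-\eta$. The second-order remainder is $O_p(\ell_nn^{-2/3})$.

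The term linear in $\hat\xi-\xi$ is
$$
-\int\Big\{\int e_lP_\xi\,dt\Big\}(\hat\xi-\xi)\,dQ_n+n^{-1}\sum_{i:T_{1i}\le t_1}(\hat\xi_i-\xi_i)u_i,\qquad u_i=\int(\partial_\xi e_l)\,\varepsilon_i\,dt .
$$
The function in braces has Lipschitz norm $O(\ell_n)$. So the first part is $O_p(\ell_nn^{-1/2})$, by (13) and integration by parts.

In the second part, the $u_i$ are $O(\ell_n)$, and are independent and centered given the diagnosis ages. For a subject in the bin with midpoint $s_j$, write
$$
\hat\xi_i-\xi_i=\{\xi(s_j)-\xi_i\}+\{\hat\xi(s_j)-\xi(s_j)\}.
$$
The first difference contributes another centered average, which is $O_p(\ell_nn^{-1/2})$. The second contributes at most
$$
\|\hat\xi-\xi\|_\infty\sum_j\Big|n^{-1}\sum_{i\in\text{bin }j}u_i\Big|=O_p(\ell_nn^{-2/3}),
$$
because each of the $\lceil n^{1/3}\rceil$ absolute values has expectation $O(\ell_nn^{-2/3})$. This proves the bound for (16). Hence
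$$
\|\hat P-P\|_{C^4(\mathcal R_n)}=O_p(\ell_nn^{-1/2}).
$$

*Conclusion.* Formula (6) involves derivatives of $P$ of order at most four, and its denominators are bounded away from zero. It is valid for the true $P$ on the random interval of integration too. So $\hat W'-W'=O_p(\ell_nn^{-1/2})$ uniformly. The same bound holds for $\hat W-W$, up to an additive constant that cancels in the ratio.

Finally, Rule B of Section S4 gives
$$
\sup_{t\le t_1}\Big|\int_0^te^{W(\hat\xi)}dQ_n-\int_0^te^{W(\xi)}dQ\Big|=O_p(n^{-1/2}).
$$
Together with (7), this proves the theorem. ∎
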